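\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{a4wide}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Leb}{\operatorname{Leb}}

\begin{document}

\title{A Short Proof of the Invertibility Criteria\\ for EGARCH and VGARCH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The volatility of a heteroscedastic time series is usually reconstructed by running
the model equation on the observed returns from an arbitrary initial value.
\citet{Sorokin} found that for EGARCH and VGARCH the sign of one explicit
expectation decides whether this works. If it is negative, the error tends to zero.
If it is positive, the volatility and its approximation have a joint stationary law
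off the diagonal and obey a law of large numbers. We give a short proof under the
same hypotheses. It treats both models at once and uses neither drift functions nor
the recurrence theory of Markov chains. The main observation is that at each step the
error is multiplied by a concave function of the innovation. In the invertible case
the proof gives almost sure convergence at an exponential rate.
\end{abstract}

\textit{JEL classification:} C22, C58.

\section{Introduction}

In the models that descend from \citet{Engle} and \citet{Bollerslev}, the returns
$y_t$ are observed and their volatility $\sigma_t$ is not. A first order model has
the form
\begin{equation}\label{eq_model}
y_t=\sigma_t\eps_t,\qquad \sigma^2_{t+1}=H(y_t,\sigma_t^2),\qquad t\in\mathbb{Z},
\end{equation}
with i.i.d.\ innovations $\eps_t$. An observer who knows $H$ guesses a value $s^2>0$
and computes
\begin{equation}\label{eq_filter}
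\hat\sigma_0^2=s^2,\qquad \hat\sigma^2_{t+1}=H(y_t,\hat\sigma_t^2),\qquad t\ge0.
\end{equation}
Forecasts, residuals and the quasi-likelihood are all built from this recursion, so
one wants the initial guess to be forgotten.

\begin{definition}[\citealp{SM}]
A stationary model (\ref{eq_model}) is \emph{invertible} if
$\hat\sigma_t^2-\sigma_t^2\to0$ in probability for every $s^2$.
\end{definition}

\citet{SM} derive invertibility from contraction conditions on the Lipschitz
constants of the maps $H(y_t,\cdot)$. Sufficient conditions of this kind were developed
further by \citet{Wintenberger} and \citet{BGKW}. For the EGARCH model of
\citet{Nelson} and the VGARCH model of \citet{EngleNg}, \citet{Sorokin} obtained a
criterion that involves only the derivative of $H(y_t,\cdot)$ at the true volatility.
If the mean $\lambda^y$ of the logarithm of its modulus is negative, the model is
invertible. If $\lambda^y$ is positive, the error never dies out.

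Sorokin's proof is the only one we know. It treats the two models separately within
the theory of \citet{MT}. For each model it constructs one drift function for
recurrence and another for transience, and it finds petite sets by solving a
nonlinear system for two consecutive innovations. For VGARCH with $\lambda^y<0$, the
arXiv text stops before the proof of irreducibility.

Similar dichotomies are known for stochastic flows \citep{BaxStroock}, random logistic
maps \citep{AthreyaDai}, population models \citep{SBA,BS} and random circle
endomorphisms \citep{GHL}. These results concern compact state spaces and do not
cover the present models.

The purpose of this paper is to prove all of Sorokin's criteria by one elementary
argument. In suitable coordinates the error is multiplied at each step by a
\emph{concave} function of $\eps_t$ that is positive at zero. Concavity gives the one
estimate of a singular integral that we need. It also shows that a suitable
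innovation makes the approximation collide with the true volatility. At such a
collision the Jacobian of the two-step map is triangular, so a minorization can be
read off without solving any system. The four drift functions are replaced by a
telescoping sum when $\lambda^y>0$ and by a product bound when $\lambda^y<0$.
Beyond elementary probability we use the theorems of Birkhoff and Prokhorov,
L\'evy's zero--one law and the inverse function theorem.

Several ingredients are borrowed. Telescoping a logarithm to keep occupation
measures away from an invariant set is the method of \citet{AthreyaDai} and
\citet{SBA}. Passing from local attraction to global convergence by accessibility is
familiar from \citet{Newman} and \citet[Corollary~4.1]{BS}. Deriving a minorization
from a Jacobian, and a law of large numbers from the constancy of harmonic functions,
is standard \citep[Chapters~7 and~17]{MT}. Transversal crossing of the diagonal and a
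nonzero two-step Jacobian appear in two separate hypotheses of \citet{GHL}. What we add
is the use of concavity and the choice of the collision as the place to compute the
Jacobian.

Section~\ref{sec_prelim} defines the models, Section~\ref{sec_main} states the
results, and Section~\ref{sec_proofs} proves them.

\section{Preliminaries}\label{sec_prelim}

\subsection{Stationarity and Invertibility}

Throughout, $0<\beta<1$ and $E\eps_0^2<\infty$.

\begin{definition}
EGARCH is the model (\ref{eq_model}) with
\[
\log\sigma^2_{t+1}=\alpha+\beta\log\sigma_t^2+\gamma|\eps_t|+\delta\eps_t,
\qquad \alpha\in\R,\quad \gamma\ge|\delta|.
\]
\end{definition}

\begin{definition}
VGARCH is the model (\ref{eq_model}) with
\[
\sigma^2_{t+1}=\alpha+\beta\sigma_t^2+\gamma(\eps_t-\delta)^2,
\qquad \alpha>0,\quad\gamma\ge0,\quad\delta\in\R.
\]
\end{definition}

In both cases $H$ is obtained by substituting $y_t/\sigma_t$ for $\eps_t$. To handle the
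models together, write $\sigma_t=\varphi(z_t)$ and $\hat\sigma_t=\varphi(\hat z_t)$ with
$z_t,\hat z_t\in J$, according to the table
\[
\begin{array}{l|cccc}
 & z_t & J & \varphi(z) & N(u)\\ \hline
\text{EGARCH} & \log\sigma_t^2 & \R & e^{z/2} & \gamma|u|+\delta u\\
\text{VGARCH} & \sigma_t^2 & (0,\infty) & \sqrt z & \gamma(u-\delta)^2
\end{array}
\]
Then $N\ge0$, and the recursions (\ref{eq_model}) and (\ref{eq_filter}) become
\begin{equation}\label{eq_system}
z_{t+1}=\alpha+\beta z_t+N(\eps_t),\qquad
\hat z_{t+1}=\alpha+\beta\hat z_t+N\bigl(\eps_t\,\varphi(z_t)/\varphi(\hat z_t)\bigr).
\end{equation}
The first equation has the integrable stationary solution
\[
\bar z_t=\sum_{k\ge1}\beta^{k-1}\bigl(\alpha+N(\eps_{t-k})\bigr),
\]
and any other solution satisfies
\begin{equation}\label{eq_forget}
z_t-\bar z_t=\beta^t(z_0-\bar z_0),\qquad t\ge0.
\end{equation}
The sequence $(\bar z_t,\eps_t)$ is ergodic, being a shift-commuting function of an
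i.i.d.\ sequence. The stationary volatility is $\bar\sigma_t=\varphi(\bar z_t)$.

\begin{definition}[\citealp{Sorokin}]
The \emph{stability coefficient} is
$\lambda^y=E\log|H'(\bar\sigma_0\eps_0,\bar\sigma_0^2)|$, where $H'$ is the derivative
in the second argument. The model is \emph{properly non-invertible} if, on an
extension of the probability space, the system (\ref{eq_system}) has a stationary
solution whose two components are almost surely different.
\end{definition}

\section{Main Results}\label{sec_main}

We use Sorokin's assumption on the innovations. Together with $\beta<1$, it implies
the stationarity conditions imposed in that paper.

\begin{condition}\label{cond}
The variable $\eps_0$ has mean $0$, variance $1$ and a continuous, strictly positive
density $g$ with $M:=\sup_u(1+|u|)g(u)<\infty$.
\end{condition}

Differentiating $H$, and using $E(\bar z_1-\bar z_0)=0$ for EGARCH, gives
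\begin{equation}\label{eq_lambda}
\lambda^y=
\begin{cases}
E\log\bigl|\beta-(\gamma|\eps_0|+\delta\eps_0)/2\bigr| & \text{for EGARCH},\\[2pt]
E\log\bigl|\beta-\gamma\eps_0(\eps_0-\delta)/\bar\sigma_0^2\bigr| & \text{for VGARCH}.
\end{cases}
\end{equation}

\subsection{Invertibility criteria}

\begin{theorem}[Proper non-invertibility]\label{thm_exist}
Consider EGARCH or VGARCH under Condition~\ref{cond}, and let $\lambda^y>0$. On an
extended probability space there is a random starting value $\tilde\sigma_0^2$ for
(\ref{eq_filter}) such that the resulting process
$(\bar\sigma_t^2,\tilde\sigma_t^2)_{t\ge0}$ is stationary and
\[
P(\bar\sigma_0^2=\tilde\sigma_0^2)=0.
\]
The pair $(\bar\sigma_0^2,\tilde\sigma_0^2)$ is independent of $(\eps_t)_{t\ge0}$.
\end{theorem}

\begin{theorem}[Long-run behaviour of the approximation]\label{thm_limit}
Consider EGARCH or VGARCH under Condition~\ref{cond}, with $\sigma_t=\bar\sigma_t$ and
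any starting value $s^2>0$.

i) If $\lambda^y>0$, the process of Theorem~\ref{thm_exist} is ergodic, and for every
Borel set $B\subseteq\R^2$
\[
\frac1n\sum_{t=0}^{n-1}\mathbf 1\{(\sigma_t^2,\hat\sigma_t^2)\in B\}
\longrightarrow P\bigl((\bar\sigma_0^2,\tilde\sigma_0^2)\in B\bigr)\quad\text{a.s.}
\]

ii) If $\lambda^y<0$, the model is invertible. Moreover,
\[
\limsup_{t\to\infty}\frac1t\log|\hat\sigma_t^2-\sigma_t^2|\le\lambda^y\quad\text{a.s.}
\]

Both displays remain true for any initial pair $(\sigma_0^2,\hat\sigma_0^2)$
independent of $(\eps_t)_{t\ge0}$, provided in case i) that
$\sigma_0^2\ne\hat\sigma_0^2$ a.s.
\end{theorem}

Theorem~\ref{thm_exist} contains Theorems~3.1 and~3.2 of \citet{Sorokin}, and
Theorem~\ref{thm_limit} contains Theorems~3.3 and~3.4, where case ii) asserts
convergence in probability. As in that paper, the case $\lambda^y=0$ is not treated.

\section{Proofs}\label{sec_proofs}

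\subsection{Markov chain foundations}\label{sec_found}

Reversing the signs of $\delta$ and of all $\eps_t$ changes neither the volatilities
nor the hypotheses, so we take $\delta\ge0$. If $\gamma=0$, then
$\lambda^y=\log\beta<0$. Hence $\gamma>0$ whenever $\lambda^y>0$. We write $C$ for
constants, $\|\cdot\|$ for the maximum norm, and $\log^\pm$ for the positive and
negative parts of the logarithm.

Put $X_t=(z_t,\hat z_t)$ and write (\ref{eq_system}) as $X_{t+1}=F(X_t,\eps_t)$. This is
a Markov chain on $J^2$, and $\bar X_t=(\bar z_t,\bar z_t)$ is a stationary solution
driven by the same innovations. Unless stated otherwise, $X_0=x$ is deterministic, and
the subscript in $P_x$, $E_x$ records its value.

The error $d_t=\hat z_t-z_t$ satisfies
\begin{equation}\label{eq_mult}
d_{t+1}=A(X_t,\eps_t)\,d_t,
\end{equation}
where, for $x=(z,\hat z)$ and $d=\hat z-z$,
\[
A(x,u)=
\begin{cases}
\displaystyle \beta-(\gamma|u|+\delta u)\,\frac{1-e^{-d/2}}{d} & \text{for EGARCH},\\[10pt]
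\displaystyle \beta-\frac{\gamma u}{\hat z}\Bigl(u-\frac{2\delta}{1+\sqrt{z/\hat z}}\Bigr)
& \text{for VGARCH}.
\end{cases}
\]
The quotient in the first line is positive, and it is read as $1/2$ at $d=0$. For the
second line, put $r=\sqrt{z/\hat z}$ and use $(r-1)(r+1)=-d/\hat z$. The maps $F$ and
$A$ are continuous on $J^2\times\R$ and smooth where $u>0$. By inspection, for every $x$,
\begin{equation}\label{eq_concave}
A(x,\cdot)\text{ is concave},\qquad A(x,0)=\beta,\qquad
\lim_{u\to+\infty}A(x,u)=-\infty\ \text{ if }\gamma>0.
\end{equation}

Two estimates are proved in Section~\ref{sec_aux}. By Lemma~\ref{lem_log}, the
variables $\log^-|A(x,\eps_0)|$, $x\in J^2$, are bounded in $L^2$. By
Lemma~\ref{lem_tight}, the laws of $X_t$, $t\ge0$, are tight in $J^2$. The first
estimate and (\ref{eq_mult}) show that the diagonal and its complement
\[
\X=\{(z,\hat z)\in J^2:\ z\ne\hat z\}
\]
are both absorbing.

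To compare $X_t$ with $\bar X_t$, put $a_t=\log|A(\bar X_t,\eps_t)|$, and let $l_t(\eta)$
and $L_t(\eta)$ be the minimum and the maximum of $|A(x,\eps_t)|$ over
$\|x-\bar X_t\|\le2\eta$. We take $\eta\le1$ for EGARCH. For VGARCH, where
$\bar z_t\ge\alpha$, we take $\eta\le\alpha/4$. These sequences are stationary and
ergodic, and
\begin{equation}\label{eq_local}
L_t(\eta)\le C(1+\eps_t^2),\qquad
\log l_t(\eta)\uparrow a_t\ \text{ and }\ \log L_t(\eta)\downarrow a_t
\quad\text{as }\eta\downarrow0.
\end{equation}
With Lemma~\ref{lem_log} this gives $a_t\in L^2$, and $Ea_t=\lambda^y$ by
(\ref{eq_lambda}).

Finally, let $G$ be a shift-invariant Borel set of paths and put $h(x)=P_x(X\in G)$,
where $X=(X_t)_{t\ge0}$. By the Markov property,
$h(X_t)=P_x(X\in G\mid\eps_0,\dots,\eps_{t-1})$. Taking expectations and applying
L\'evy's zero--one law, we get
\begin{equation}\label{eq_levy}
h(x)=E_xh(X_t),\qquad h(X_t)\to\mathbf 1\{X\in G\}\quad\text{a.s.}
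\end{equation}

\subsection{Proof of Theorem \ref{thm_exist}}

\textbf{Step 1. The chain cannot stay near the diagonal.}
Fix $X_0=x\in\X$. We claim that for every event $\Gamma$ of positive probability there
is a compact set $K\subset\X$ with
\begin{equation}\label{eq_escape}
p:=\liminf_{n\to\infty}\frac1n\sum_{t<n}P(\Gamma\cap\{X_t\in K\})>0.
\end{equation}

Let $D_t=\bigl(a_t-\log|A(X_t,\eps_t)|\bigr)^+$, the amount by which the growth of the
error falls short of its linearization. Since $\eps_t$ is independent of $X_t$,
Lemma~\ref{lem_log} gives $ED_t^2\le C^2$ for all $t$. Telescoping (\ref{eq_mult}),
\[
\frac1n\sum_{t<n}D_t\ \ge\ \frac1n\sum_{t<n}a_t-\frac{\log^+|d_n|-\log|d_0|}{n}.
\]
The right side tends to $\lambda^y$ in probability, by Birkhoff's theorem and
tightness. The left side is nonnegative, so
\begin{equation}\label{eq_short}
\liminf_{n\to\infty}\frac1n\sum_{t<n}E[D_t\mathbf 1_\Gamma]\ \ge\ \lambda^yP(\Gamma).
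\end{equation}

Let $\kappa>0$. By (\ref{eq_local}), (\ref{eq_forget}) and tightness, there are $\eta>0$
and a compact set $K_0\subset J^2$ such that, for all large $t$, each of the events
\[
\{a_t-\log l_t(\eta)>\kappa\},\qquad\{|z_t-\bar z_t|>\eta\},\qquad\{X_t\notin K_0\}
\]
has probability at most $\kappa$. Put $K=K_0\cap\{|\hat z-z|\ge\eta\}$. Outside the three
events, $X_t\notin K$ implies $\|X_t-\bar X_t\|\le2\eta$, and hence $D_t\le\kappa$. By the
Cauchy--Schwarz inequality, for large $t$,
\[
E[D_t\mathbf 1_\Gamma]\le\kappa+C\sqrt{3\kappa+P(\Gamma\cap\{X_t\in K\})}.
\]
Average over $t$ and use the concavity of the square root. With (\ref{eq_short}) this
gives $\lambda^yP(\Gamma)\le\kappa+C\sqrt{3\kappa+p}$. As $C$ does not depend on $\kappa$,
a small enough $\kappa$ forces $p>0$.

\medskip\noindent
\textbf{Step 2. The stationary solution.}
We use the Krylov--Bogolyubov construction. The measures
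$\mu_n=n^{-1}\sum_{t<n}P_x(X_t\in\cdot)$ are tight, so they have a weak limit point $\mu$
on $J^2$. If $f$ is bounded and continuous, so is $Qf=Ef(F(\cdot,\eps_0))$, and
$|\mu_n(Qf-f)|\le2\sup|f|/n$. Thus $\mu$ is invariant. Take $\Gamma$ to be the sure event
in (\ref{eq_escape}). Since $K$ is closed, $\mu(\X)\ge\mu(K)\ge p>0$. Both $\X$ and its
complement are absorbing, so $\pi=\mu(\cdot\mid\X)$ is invariant too.

By (\ref{eq_forget}), the first marginal of $\pi$ is the law of $\bar z_0$. Using one
extra uniform variable independent of all innovations, draw $\tilde z_0$ from the
conditional law under $\pi$ of the second coordinate, given that the first equals
$\bar z_0$. Then $(\bar z_0,\tilde z_0)$ has law $\pi$ and is independent of
$(\eps_t)_{t\ge0}$. So $\tilde\sigma_0=\varphi(\tilde z_0)$ has the required
properties. $\Box$

\subsection{Proof of Theorem \ref{thm_limit} i)}

\textbf{Step 1. Minorization at a collision.}
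We claim that for each $x=(z,\hat z)\in\X$ and every sufficiently large $w$ there are
$c>0$ and neighbourhoods $V$ of $x$ and $U$ of $(w,w)$ such that
\begin{equation}\label{eq_minor}
P_{x'}(X_2\in B)\ge c\,\Leb(B\cap U)\qquad\text{for all }x'\in V\text{ and Borel }B.
\end{equation}

By (\ref{eq_concave}), $A(x,\cdot)$ has a zero $r_0>0$, and
$\partial_uA(x,r_0)\le-\beta/r_0<0$. The innovation $r_0$ sends $x$ to a point $(v,v)$
of the diagonal. For large $w$ choose $r_1>0$ with $\alpha+\beta v+N(r_1)=w$, so that
$r_1$ sends $(v,v)$ to $(w,w)$. Since $r_1\to\infty$ with $w$, we have $N'(r_1)>0$ and
$A((v,v),r_1)<0$ for all large $w$.

Starting from $x$, two innovations $u_0,u_1$ produce
\[
z_2=\alpha+\beta\bigl(\alpha+\beta z+N(u_0)\bigr)+N(u_1),\qquad
d_2=A(F(x,u_0),u_1)\,A(x,u_0)\,d,
\]
where $d=\hat z-z\ne0$. Because $A(x,r_0)=0$, the Jacobian matrix at $(r_0,r_1)$ is
\[
\frac{\partial(z_2,d_2)}{\partial(u_0,u_1)}=
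\begin{pmatrix}
\beta N'(r_0) & N'(r_1)\\[2pt]
A((v,v),r_1)\,\partial_uA(x,r_0)\,d & 0
\end{pmatrix},
\]
which is invertible. Hence the map $(x',u_0,u_1)\mapsto(x',F(F(x',u_0),u_1))$ has a
smooth local inverse $(x',\xi)\mapsto(x',\psi(x',\xi))$ on a product neighbourhood
$V\times U$ of $(x,(w,w))$. Write $\psi=(\psi_0,\psi_1)$. For $x'\in V$, a change of
variables gives
\[
P_{x'}(X_2\in B)\ \ge\ P\bigl((\eps_0,\eps_1)\in\psi(x',B\cap U)\bigr)
=\int_{B\cap U}g(\psi_0)\,g(\psi_1)\,|\det\partial_\xi\psi|\,d\xi .
\]
The integrand is positive and continuous in $(x',\xi)$. Shrinking $V$ and $U$ yields
(\ref{eq_minor}).

\medskip\noindent
\textbf{Step 2. A zero--one law.}
Let $G$ and $h$ be as in (\ref{eq_levy}). We show that $h\equiv0$ on $\X$ or $h\equiv1$
on $\X$.

A path started in $\X$ almost surely has a limit point in $\X$. Indeed, let $\Gamma$ be
the event that it has none. Then $P(\Gamma\cap\{X_t\in K\})\to0$ for every compact
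$K\subset\X$, so $P(\Gamma)=0$ by (\ref{eq_escape}).

Suppose that $h>0$ at some point of $\X$ and $h<1$ at some point of $\X$. By
(\ref{eq_levy}) and the preceding paragraph, there are sequences $x_n\to x\in\X$ and
$x_n'\to x'\in\X$ with $h(x_n)\to1$ and $h(x_n')\to0$. Apply Step~1 to $x$ and $x'$ with
the same $w$. Let $U$ be the intersection of the two neighbourhoods of $(w,w)$, and let
$c$ be the smaller constant. For large $n$, (\ref{eq_levy}) and (\ref{eq_minor}) give
\[
\bigl(1-h(x_n)\bigr)+h(x_n')\ \ge\ c\int_U(1-h)+c\int_Uh\ =\ c\,\Leb(U)>0.
\]
The left side tends to zero, a contradiction.

\medskip\noindent
\textbf{Step 3. The law of large numbers.}
For the stationary chain with initial law $\pi$, every shift-invariant set has
probability $\int h\,d\pi\in\{0,1\}$. So this chain is ergodic. Given a Borel set
$B\subseteq J^2$, let $G$ be the set of paths that visit $B$ with limiting frequency
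$\pi(B)$. Birkhoff's theorem gives $\int h\,d\pi=1$, and hence $h\equiv1$ on $\X$.
Conditioning on $X_0$ proves the law of large numbers for every initial pair that lies
in $\X$ a.s.\ and is independent of $(\eps_t)_{t\ge0}$.

This includes $X_0=(\bar z_0,b)$ for a constant $b$, because $\bar z_0$ has no atoms. To
see this, note that $N$ takes each nonzero value at most twice. Conditioning on the other
innovations gives $P(\bar z_0=b,\ N(\eps_{-k})\ne0)=0$ for each $k\ge1$, and almost surely
$N(\eps_{-k})\ne0$ for some $k$. $\Box$

\subsection{Proof of Theorem \ref{thm_limit} ii)}

We apply (\ref{eq_levy}) to $h(x)=P_x(d_t\to0)$, $x\in J^2$.

\medskip\noindent
\textbf{Step 1. Small errors vanish.}
By (\ref{eq_local}) and monotone convergence, $E\log L_0(\eta)\downarrow\lambda^y$ as
$\eta\downarrow0$. Fix $\eta$ with $E\log L_0(\eta)<0$. By Birkhoff's theorem
$\Pi_t=\prod_{0\le k<t}L_k(\eta)\to0$ a.s., so $S=\sup_{t\ge0}\Pi_t$ is finite a.s.
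Suppose that $|z_0-\bar z_0|\le\eta$ and $S|d_0|\le\eta$. Then (\ref{eq_forget}),
(\ref{eq_mult}) and induction give $|d_t|\le\Pi_t|d_0|\le\eta$ and
$\|X_t-\bar X_t\|\le2\eta$ for all $t$. Therefore
\begin{equation}\label{eq_basin}
h(z,\hat z)\ \ge\ P\bigl(|z-\bar z_0|\le\eta,\ S|\hat z-z|\le\eta\bigr).
\end{equation}

\noindent
\textbf{Step 2. All errors vanish.}
Put $z_*=(\alpha+N(0))/(1-\beta)$ and $x_*=(z_*,z_*)$, so that
$F(x,0)=x_*+\beta(x-x_*)$. Let $K\subset J^2$ be compact and let $V$ be an open
neighbourhood of $x_*$. For some $n$, a run of $n$ zero innovations maps $K$ into $V$. By
continuity and compactness, so does any run of $n$ sufficiently small innovations. Thus
\begin{equation}\label{eq_access}
\inf_{x\in K}P_x(X_n\in V)>0.
\end{equation}
Taking $K$ with $P(\bar X_0\in K)>0$, we see that $P(\bar X_0\in V)=P(\bar X_n\in V)>0$ for
every such $V$. Hence, for some finite $R$,
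\[
q:=P\bigl(|\bar z_0-z_*|<\eta/2,\ S\le R\bigr)>0.
\]
By (\ref{eq_basin}), $h\ge q$ on the neighbourhood
$\{|z-z_*|<\eta/2,\ |\hat z-z|<\eta/R\}$ of $x_*$. Now (\ref{eq_access}) and
(\ref{eq_levy}) give $\inf_Kh>0$ for every compact $K\subset J^2$.

Since $P(X_t\in K\text{ infinitely often})\ge\inf_tP(X_t\in K)$, tightness shows that
almost every path visits some compact set infinitely often. Along such a path
$h(X_t)\not\to0$. By (\ref{eq_levy}), $d_t\to0$ a.s.

\medskip\noindent
\textbf{Step 3. The rate.}
We now know that $X_t-\bar X_t\to0$. So for each small $\eta$ we eventually have
$|d_{t+1}|\le L_t(\eta)|d_t|$. Applying Birkhoff's theorem and letting $\eta\downarrow0$
gives $\limsup t^{-1}\log|d_t|\le\lambda^y$ a.s. For VGARCH this is the assertion. For
EGARCH, $|\hat\sigma_t^2-\sigma_t^2|=e^{z_t}|e^{d_t}-1|$, and $z_t/t\to0$ a.s.\ by
(\ref{eq_forget}) and the integrability of $\bar z_0$. Random initial pairs are handled by
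conditioning on $X_0$. $\Box$

\subsection{Auxiliary results}\label{sec_aux}

It remains to prove the two estimates announced in Section~\ref{sec_found}.

\begin{lemma}\label{lem_log}
Under Condition~\ref{cond}, $\ \sup_{x\in J^2}E\bigl(\log^-|A(x,\eps_0)|\bigr)^2<\infty$.
\end{lemma}

\noindent\textbf{Proof.}
Let $0<r\le1/2$, and consider either of the half-lines $u\ge0$ and $u\le0$. If
$A(x,\cdot)$ has no zero there, concavity forces $A(x,u)\ge\beta$ on the whole half-line.
If it has a zero $\rho$, its graph lies above the line $\beta(1-u/\rho)$ between $0$ and
$\rho$, and below that line beyond $\rho$. Thus $|A(x,u)|\ge\beta|1-u/\rho|$ on the
half-line. The set $\{|1-u/\rho|\le r\}$ is an interval of length $2r|\rho|$ on which
$g\le2M/|\rho|$. Adding the two half-lines,
\[
P\bigl(|A(x,\eps_0)|\le\beta r\bigr)\le8Mr .
\]
So $\log^-|A(x,\eps_0)|$ has an exponential tail, uniformly in $x$. $\Box$

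\begin{lemma}\label{lem_tight}
For every $X_0=x\in J^2$, the laws of $X_t$, $t\ge0$, are tight in $J^2$.
\end{lemma}

\noindent\textbf{Proof.}
Since $N\ge0$, both coordinates stay at or above
$m=\min\{z_0,\hat z_0,\alpha/(1-\beta)\}\in J$. For EGARCH this lower bound is the one used
by \citet{SM}. We also have $N(u)\le C(1+u^2)$, and $\varphi\ge\varphi(m)>0$ on
$[m,\infty)$. So either coordinate $\zeta_t$ satisfies
\[
\zeta_{t+1}=\alpha+\beta\zeta_t+N\bigl(y_t/\varphi(\zeta_t)\bigr)\le\beta\zeta_t+C(1+y_t^2),
\qquad y_t=\varphi(z_t)\eps_t,
\]
with $C$ depending on $m$. In both models $\varphi(z)^2\le e^z$. Iterating and using
(\ref{eq_forget}), we obtain
\[
m\le\zeta_t\le\|x\|+\frac{C}{1-\beta}+Ce^{|z_0-\bar z_0|}\,W_t,\qquad
W_t=\sum_{k\ge1}\beta^{k-1}e^{\bar z_{t-k}}\eps_{t-k}^2 .
\]
The series converges a.s.\ by the Borel--Cantelli lemma, because
$E\log^+(e^{\bar z_0}\eps_0^2)<\infty$. Its law does not depend on $t$, and tightness
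follows. $\Box$

\end{document}
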